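\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{oracle}{Oracle}

\title{Integer Programming in Reverse Convex Sets\\ via Centroid Cuts}
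\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hildebrand and G\"o\ss{} showed that, in fixed dimension, one can search a polytope for an integer point outside several open convex sets in polynomial time, provided the sets come with a Boundary Hyperplane Cover. We give a short proof. It rests on one convexity lemma and one cutting loop, with Lenstra's algorithm and Gr\"unbaum's inequality as tools. It also shows that membership queries suffice where the original theorem asks for separation oracles.
\end{abstract}

\section{Introduction}

Let $P\subseteq\R^n$ be a rational polytope and let $C_1,\dots,C_m\subseteq\R^n$ be full-dimensional closed convex sets. This paper concerns the task of finding a point of
\begin{equation}\label{eq:main}
\Big(P\setminus\big(\intr(C_1)\cup\dots\cup\intr(C_m)\big)\Big)\cap\Z^n,
\end{equation}
or showing that there is none. The main theorem of Hildebrand and G\"o\ss~\cite[Theorem~44]{HG} solves this task in polynomial time for fixed $n$, given a \emph{Boundary Hyperplane Cover}. This is a list of hyperplanes that covers every point lying on the boundaries of two of the sets. We give a simpler proof of that theorem.

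For $m=1$ it is enough to test the vertices of the integer hull of $P$. The same test is valid on any convex piece of $P$ on which the sets containing those vertices have a convex union. To produce such pieces, we work in one relatively open face of the arrangement of the cover. Two open sets that meet in the face have a convex union there.

For every pair of sets not yet known to meet, we guess a separating hyperplane, namely the centroid of the hyperplanes consistent with the points recorded so far. We cut the face along all the guesses and compute the integer hull of each piece. If some hull has vertices in both sets of such a pair, then the guess was wrong, and the volume of the consistent hyperplanes drops by a constant factor. After logarithmically many wrong guesses no hyperplane is left, which proves that the two sets meet. When no guess is refuted, the vertex test is valid on every piece.

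\subsection{Literature: Integer feasibility}

\paragraph{One removed set.}
Lenstra~\cite{Lenstra} solved integer linear programming in fixed dimension. The work of Shevchenko~\cite{Shevchenko}, Hayes and Larman~\cite{HL}, and Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} shows that an integer hull then has polynomially many vertices. Hartmann~\cite{Hartmann} showed how to list them. This settles~\eqref{eq:main} for $m=1$, as used in~\cite{DHWZ}.

\paragraph{Several removed sets.}
The only earlier proof for general $m$ that we know is the one in~\cite{HG}. It starts from convex integer programming with queries at integer points~\cite{Oertel,Basu} and extends this to interiors of convex sets. It separates the integer points of two sets by an integer program over the coefficients of a hyperplane, whose own separation routine solves further convex integer programs. In each maximal cell of the cover it then builds an intersection graph, merges each component into one convex set, and separates the merged sets. The vertex test is applied to the resulting decomposition.

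\subsection{Literature: Learning halfspaces}

Our loop takes its method from learning theory. Cutting at the centroid goes back to Levin~\cite{Levin} and Newman~\cite{Newman}. Maass and Tur\'an~\cite{MT} learn a halfspace over a grid from counterexamples by applying cutting plane methods to the set of consistent halfspaces. Heged\"us~\cite{Hegedus} uses vertices of integer hulls to learn one halfspace from membership queries in fixed dimension; see also Zolotykh and Shevchenko~\cite{ZS}. Bressan et al.~\cite{Bressan} learn several pairwise separable classes of an explicitly listed point set, using approximate centroid cuts for each pair. In~\eqref{eq:main} the classes may overlap and need not cover the points, and there are too many points to list.

\subsection{Contributions}

We prove the theorem of~\cite{HG} without convex integer programming, nested optimization, or merging of components. We never need to decide whether two sets can be separated, because a wrong guess does no harm unless a tested point exposes it. As a result, the theorem holds with membership queries alone (Theorem~\ref{thm:main}). When separation oracles are available, the same loop also yields the integer decomposition of~\cite[Theorem~43]{HG}, with the same bound on the number of pieces (Theorem~\ref{thm:decomposition}).

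No result of~\cite{HG} is assumed. Our convexity lemma is a variant of their Lemma~33, and its proof adapts the gauge function argument in their Appendix~A. We add a perturbation that makes the argument apply to faces of every dimension.

\subsection{Outline}

Section~\ref{sec:prelim} collects notation and classical tools. Section~\ref{sec:faces} proves the convexity lemma, and Section~\ref{sec:loop} analyzes the loop. Section~\ref{sec:complexity} derives the two theorems. The appendix supplies a subroutine that is needed only for the decomposition.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The dimension $n$ is fixed. Constants in $O(\cdot)$ and degrees of polynomials may depend on it. We write $\langle\cdot\rangle$ for binary encoding size, $[m]=\{1,\dots,m\}$, and
\[
U_i:=\intr(C_i),\qquad B_R:=[-R,R]^n\quad\text{for an integer }R\ge2 .
\]
An affine function $h(\x)=\va^\top\x-b$ is identified with the vector $(\va,b)\in\R^{n+1}$. Constant functions are allowed.

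A \emph{region} is a set given by finitely many rational linear inequalities, each weak or strict. Given a region $Q$, clear denominators and replace each $\va^\top\x<b$ by $\va^\top\x\le b-1$. This gives a polyhedron $\widehat Q\subseteq Q$ with the same integer points.

\begin{oracle}[Interior Membership]\label{or:mem}
Given $\x\in\Z^n$, report whether $\x\in U_i$.
\end{oracle}

\begin{oracle}[Interior Separation]\label{or:sep}
Given $\x\in\Z^n$, either report that $\x\in U_i$, or return $\va\in\Z^n$, of size polynomial in $\langle\x\rangle$, with $\va^\top\z<\va^\top\x$ for all $\z\in U_i$.
\end{oracle}

Oracle~\ref{or:sep} is the one assumed in~\cite{HG}, and it provides Oracle~\ref{or:mem}. \emph{Oracle-polynomial time} means polynomial time with each oracle call counted as one step.

\subsection{Hyperplane Arrangements}

Given $k$ affine functions, group the points of $\R^n$ by the signs ($-$, $0$ or $+$) that the functions take. The nonempty classes are the \emph{faces}. The faces of a list of hyperplanes are those of their defining functions. The faces partition $\R^n$, and each face is convex and open in its affine hull. Each hyperplane of the list either contains a given face or has it strictly on one side.

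There are $O((k+1)^n)$ faces~\cite[Chapter~1]{Edelsbrunner}. For rational data they can be listed in polynomial time: add the functions one at a time and discard empty sign patterns by linear programming.

\subsection{Tools}

In fixed dimension, the vertices, a triangulation, and hence the exact centroid of a rational polytope can be computed in polynomial time. Beyond such routine facts, we use two theorems.

\begin{theorem}[Lenstra~\cite{Lenstra}]\label{thm:lenstra}
In fixed dimension, one can find an integer point of a rational polyhedron, or decide that it has none, in polynomial time.
\end{theorem}

Passing from $Q$ to $\widehat Q$ extends this to regions.

\begin{theorem}[Gr\"unbaum~\cite{Grunbaum}]\label{thm:grunbaum}
Let $W\subseteq\R^k$ be a bounded convex set with nonempty interior. If a convex set $W'\subseteq W$ does not contain the centroid of $W$, then $\vol(W')\le(1-1/e)\vol(W)$.
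\end{theorem}

The usual statement bounds the part of $W$ in a closed halfspace whose boundary passes through the centroid. The set $W'$ lies in such a halfspace.

The next lemma is also known~\cite{CHKM,Hartmann}. We recall the standard reflection proof, which appears in a similar form in~\cite[Section~7]{AH}.

\begin{lemma}[Integer Hull]\label{lem:hull}
Given a region $Q\subseteq B_R$, one can compute in polynomial time a set $V\subseteq Q\cap\Z^n$ with $\conv(V)=\conv(Q\cap\Z^n)$.
\end{lemma}

\begin{proof}
Write $\widehat Q=\{\x: s_k(\x)\ge0\text{ for all }k\}$ with integral affine functions $s_k$. Choose a polynomially bounded integer $L\ge0$ with $s_k\le2^L$ on $B_R$ for all $k$. For each face $G$ of the functions $s_k-2^\ell$, $0\le\ell\le L$, use Theorem~\ref{thm:lenstra} to put one integer point of $Q\cap G$ into $V$, if there is one.

Let $\vv$ be a vertex of $\conv(Q\cap\Z^n)$ and let $\y\in V$ lie in the same face. If $s_k(\vv)=0$, then $s_k(\y)<1$, so $s_k(\y)=0$. Otherwise $s_k(\vv)\le2^\ell\le2s_k(\vv)$ for some $0\le\ell\le L$, and then $s_k(\y)\le2^\ell$. In both cases $s_k(2\vv-\y)=2s_k(\vv)-s_k(\y)\ge0$. Thus $\vv$ is the midpoint of the points $\y$ and $2\vv-\y$ of $Q\cap\Z^n$, which forces $\vv=\y\in V$.
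\end{proof}

\section{Convex Sets on a Face of the Cover}\label{sec:faces}

\subsection{Covers and a Complicating Example}

\begin{definition}[{\cite[Definition~28]{HG}}]
A finite set $\cH$ of hyperplanes is a \emph{Boundary Hyperplane Cover} of $C_1,\dots,C_m$ if, whenever $i\ne j$, each point of $\partial C_i\cap\partial C_j$ lies on a member of $\cH$.
\end{definition}

From now on, $C_1,\dots,C_m$ are full-dimensional closed convex sets, and $\cH$ is such a cover, given by rational data. The following example explains why we use faces in place of the closed maximal cells of~\cite{HG}.

\begin{example}\label{ex:closed}
Let $C_1=\conv\{(-2,-2),(2,2),(-2,2)\}$ and let $C_2$ be its mirror image in the vertical axis (Figure~\ref{fig:closed}). The lines $x_2=0$ and $x_2=2$ form a cover. The set $U_1\cup U_2$ is convex on the open strip between them. On the closed strip it is not convex, since it contains $(\pm1,0)$ and misses the origin. So convexity does not in general pass from an open cell to its closure, a step taken in the proof of~\cite[Theorem~43]{HG}. For us, the line $x_2=0$ is a face of its own, on which $U_1$ and $U_2$ are disjoint.
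\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.7]
\fill[blue,opacity=0.2] (-2,-2)--(2,2)--(-2,2)--cycle;
\fill[green,opacity=0.2] (2,-2)--(-2,2)--(2,2)--cycle;
\draw[dashed] (-3,0)--(3,0);
\draw[dashed] (-3,2)--(3,2);
\fill (-1,0) circle (2.5pt);
\fill (1,0) circle (2.5pt);
\draw[fill=white] (0,0) circle (3pt);
\node at (-1.5,-0.7) {$C_1$};
\node at (1.5,-0.7) {$C_2$};
\end{tikzpicture}
\caption{The sets of Example~\ref{ex:closed}. The black points are removed, but their midpoint is not.}
\label{fig:closed}
\end{figure}

\subsection{Convexity of Unions}

\begin{lemma}[Convex Union on a Face]\label{lem:convex}
Let $F$ be a face of $\cH$ and let $I\subseteq[m]$. If $F\cap U_i\cap U_j\neq\emptyset$ for all distinct $i,j\in I$, then $F\cap\bigcup_{i\in I}U_i$ is convex.
\end{lemma}

\begin{proof}
Suppose not. Then there are distinct $i,j\in I$, points $\x\in F\cap U_i$ and $\y\in F\cap U_j$, and a point $\w\in[\x,\y]$ outside $U_i\cup U_j$. Place the origin at a point of $F\cap U_i\cap U_j$. For $k\in\{i,j\}$, the gauge $\gamma_k(\vu):=\inf\{\lambda>0:\vu\in\lambda C_k\}$ is finite, convex, continuous and positively homogeneous. It satisfies $U_k=\{\gamma_k<1\}$ and $\partial C_k=\{\gamma_k=1\}$.

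\emph{Moving off the cover.}
The face $F$ contains the origin and is open in its affine hull. So we may multiply $\x,\y,\w$ by a common factor slightly larger than $1$, keeping them in $F$, to obtain
\begin{equation}\label{eq:strict}
\gamma_i(\x)<1<\gamma_i(\w),\qquad \gamma_j(\y)<1<\gamma_j(\w).
\end{equation}
Next, shift $\x,\y,\w$ by a common vector that is parallel to no member of $\cH$. If the vector is short enough, then~\eqref{eq:strict} still holds, and
\begin{equation}\label{eq:off}
\text{no point }\vu/t\text{ with }\vu\in[\x,\y]\text{ and }t\ge1\text{ lies on a member of }\cH .
\end{equation}
Indeed, a member through the origin contains $F$. It therefore misses the shifted segment and all its positive multiples. Any other member has $\mathbf 0,\x,\y$ strictly on one side, and a short shift preserves this.

\emph{Finding a common boundary point.}
By~\eqref{eq:strict} and convexity, $\gamma_i>1$ on $[\w,\y]$ and $\gamma_j>1$ on $[\x,\w]$. Hence $\gamma_i-\gamma_j$ is negative at $\x$ and positive at $\y$, so it vanishes at some $\vu\in[\x,\y]$. The value $t:=\gamma_i(\vu)=\gamma_j(\vu)$ exceeds $1$, because $\vu$ lies in $[\x,\w]$ or in $[\w,\y]$. Now $\vu/t\in\partial C_i\cap\partial C_j$, so this point lies on a member of $\cH$. This contradicts~\eqref{eq:off}.
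\end{proof}

\section{Subdivision of a Face via Centroid Cuts}\label{sec:loop}

\subsection{Consistent Separators}

For $X,Y\subseteq B_R\cap\Z^n$, define the open convex set
\[
W(X,Y):=\{h\in(-1,1)^{n+1}: h<0\text{ on }X,\ h>0\text{ on }Y\}.
\]

\begin{lemma}[Empty or Large]\label{lem:volume}
Let $\Delta:=(n+1)!\,R^{n+1}$. If $W(X,Y)$ is empty, then $\conv(X)\cap\conv(Y)\ne\emptyset$. Otherwise $\vol(W(X,Y))\ge\Delta^{-(n+3)}$.
\end{lemma}

\begin{proof}
Disjoint polytopes are strictly separated by an affine function, and a small positive multiple of it lies in $(-1,1)^{n+1}$. This gives the first claim.

If $W(X,Y)$ is nonempty, its closure is an $(n+1)$-dimensional polytope whose inequalities have integer coefficients of absolute value at most $R$. By Cramer's rule, the coordinates of each vertex have a common denominator of at most $\Delta$. By the determinant formula, $n+2$ affinely independent vertices span a simplex of volume at least $\Delta^{-(n+2)}/(n+1)!\ge\Delta^{-(n+3)}$.
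\end{proof}

\subsection{The Cutting Loop}

A \emph{sampling rule} is an oracle-polynomial procedure that lists, for a region $Q\subseteq B_R$, some set $V(Q)\subseteq Q\cap\Z^n$. The main example is Lemma~\ref{lem:hull}. The indices of the sets seen by the sample, and the part of $Q$ that these sets remove, are
\[
I(Q):=\{i\in[m]:V(Q)\cap U_i\ne\emptyset\},\qquad K(Q):=Q\cap\bigcup_{i\in I(Q)}U_i .
\]

\begin{algorithm}[ht]
\caption{Subdivision of a face}\label{alg:loop}
\begin{algorithmic}[1]
\REQUIRE A rational polytope $P\subseteq B_R$, a face $F$ of $\cH$, a sampling rule $V$
\STATE $W_{ij}\leftarrow(-1,1)^{n+1}$ for all $1\le i<j\le m$
\LOOP
\STATE $h_{ij}\leftarrow$ the centroid of $W_{ij}$, for each nonempty $W_{ij}$
\STATE $\cQ\leftarrow$ the partition of $P\cap F$ by the signs of these functions $h_{ij}$
\STATE Compute $V(Q)$ for each $Q\in\cQ$ and test its points for membership in each $U_i$
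\IF{there are $Q\in\cQ$, $i<j$ with $W_{ij}\ne\emptyset$, $\x\in V(Q)\cap U_i$ and $\y\in V(Q)\cap U_j$}
\STATE $W_{ij}\leftarrow\{h\in W_{ij}:h(\x)<0<h(\y)\}$ for one such choice ($\x=\y$ is allowed)
\ELSE
\RETURN $\cQ$ and the samples $V(Q)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Subdivision of a Face]\label{prop:loop}
Algorithm~\ref{alg:loop} stops after $O(m^2\log R)$ rounds and runs in oracle-polynomial time. It returns a partition of $P\cap F$ into $O(m^{2n})$ regions $Q$, for each of which $K(Q)$ is convex.
\end{proposition}

\begin{proof}
At all times $W_{ij}=W(X_{ij},Y_{ij})$, where $X_{ij}\subseteq F\cap U_i$ and $Y_{ij}\subseteq F\cap U_j$ consist of the points $\x$ and $\y$ used so far to cut $W_{ij}$.

\emph{Running time.}
The points $\x,\y$ of a cut lie in the same piece, so $h_{ij}(\x)$ and $h_{ij}(\y)$ have the same sign. Hence the cut removes the centroid $h_{ij}$. By Theorem~\ref{thm:grunbaum}, it multiplies $\vol(W_{ij})$ by at most $1-1/e$. This volume starts at $2^{n+1}$, so by Lemma~\ref{lem:volume} each $W_{ij}$ is cut $O(\log R)$ times. This bounds the number of rounds.

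It also shows that each $W_{ij}$ is described by $O(\log R)$ inequalities with integer coefficients in $[-R,R]$. So the centroids have polynomial size and are found in polynomial time. They define $O(m^{2n})$ faces, and each round takes oracle-polynomial time.

\emph{Convexity.}
Let $Q$ be a returned piece and let $i<j$ belong to $I(Q)$. Since the loop stopped, $W_{ij}$ is empty. By Lemma~\ref{lem:volume},
\[
\emptyset\ne\conv(X_{ij})\cap\conv(Y_{ij})\subseteq F\cap U_i\cap U_j .
\]
By Lemma~\ref{lem:convex}, $F\cap\bigcup_{i\in I(Q)}U_i$ is convex. Its intersection with the convex set $Q\subseteq F$ is $K(Q)$.
\end{proof}

\section{Complexity of Reverse Convex Integer Feasibility}\label{sec:complexity}

\subsection{Feasibility from Membership Queries}

\begin{theorem}[Reverse Convex Integer Feasibility]\label{thm:main}
Fix $n$. Let $P\subseteq\R^n$ be a rational polytope. Let $C_1,\dots,C_m\subseteq\R^n$ be full-dimensional closed convex sets, given by interior membership oracles and a rational Boundary Hyperplane Cover $\cH$. Then one can find a point of~\eqref{eq:main}, or decide that there is none, in time oracle-polynomial in $\langle P\rangle$, $m$ and $\langle\cH\rangle$. In particular, this holds when the sets are given by interior separation oracles.
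\end{theorem}

\begin{proof}
Compute $R$ with $P\subseteq B_R$ and $\langle R\rangle$ polynomial in $\langle P\rangle$. Run Algorithm~\ref{alg:loop} on each of the polynomially many faces of $\cH$, with the sampling rule of Lemma~\ref{lem:hull}. Together, the returned pieces partition $P$.

If some returned sample point lies in no $U_i$, it belongs to~\eqref{eq:main}, and we output it. Otherwise $V(Q)\subseteq K(Q)$ for every piece $Q$. Since $K(Q)$ is convex by Proposition~\ref{prop:loop},
\[
Q\cap\Z^n\subseteq\conv(V(Q))\subseteq K(Q)\subseteq U_1\cup\dots\cup U_m .
\]
Hence~\eqref{eq:main} is empty.
\end{proof}

\subsection{Decomposition from Separation Queries}

The proof above ignores any set that contains no sample point. To describe all the removed integer points, as in~\cite[Theorem~43]{HG}, we only have to change the sampling rule. The new rule uses the following known fact; see~\cite{Oertel,Basu} and~\cite[Theorem~41]{HG}. Appendix~\ref{app:convex} proves it from the tools of Section~\ref{sec:prelim}.

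\begin{lemma}[Integer Point in One Set]\label{lem:one}
Given a region $Q\subseteq B_R$ and an interior separation oracle for $C_i$, one can find a point of $U_i\cap Q\cap\Z^n$, or decide that there is none, in oracle-polynomial time.
\end{lemma}

\begin{theorem}[Integer Decomposition]\label{thm:decomposition}
Fix $n$. Let $C_1,\dots,C_m\subseteq B_R$ be full-dimensional closed convex sets, given by interior separation oracles and a rational Boundary Hyperplane Cover $\cH$ with $d\ge1$ members. In time oracle-polynomial in $\langle R\rangle$, $m$ and $\langle\cH\rangle$, one can compute $t=O((m^2d)^n)$ pairwise disjoint rational polyhedra $P_s$ and index sets $I_s\subseteq[m]$ such that each $K_s:=P_s\cap\bigcup_{i\in I_s}U_i$ is convex, and
\[
\Z^n\cap\bigcup_{i=1}^mU_i=\Z^n\cap\bigcup_{s=1}^tK_s,\qquad
\Z^n\setminus\bigcup_{i=1}^mU_i=\bigcup_{s=1}^t\big((P_s\cap\Z^n)\setminus K_s\big).
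\]
\end{theorem}

\begin{proof}
Let $V(Q)$ consist of one point from each nonempty set $U_i\cap Q\cap\Z^n$, found by Lemma~\ref{lem:one}. Then an integer point of $Q$ lies in $\bigcup_iU_i$ if and only if it lies in $K(Q)$.

Run Algorithm~\ref{alg:loop} with this rule and $P=B_R$ on each of the $O(d^n)$ faces of $\cH$. For each returned piece $Q$, output $P_s=\widehat Q$ and $I_s=I(Q)$. The set $K_s=\widehat Q\cap K(Q)$ is convex by Proposition~\ref{prop:loop}. Finally, output the $2n$ polyhedra
\[
\{\x:|x_\ell|\le R\text{ for }\ell<k,\ \pm x_k\ge R+1\},\qquad k=1,\dots,n,
\]
with $I_s=\emptyset$. These meet no $C_i$. The polyhedra $P_s$ are pairwise disjoint and cover $\Z^n$, so both identities follow.
\end{proof}

Rationality of $\cH$ matters only for the computation. For an arbitrary cover, the same argument with $P_s=\conv(Q\cap\Z^n)$ shows that the decomposition exists.

\section{Conclusions and future work}

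The cover enters the proof only through Lemma~\ref{lem:convex}. Theorem~\ref{thm:main} therefore extends to any convex sets for which we are given a partition of $P$ into regions satisfying that lemma. It would be useful to find natural families of this kind that have no Boundary Hyperplane Cover.

We claim no gain in running time. Integer hulls are recomputed in every round, and the degree of the polynomial grows with $n$. We also do not treat the continuous decomposition of~\cite[Theorem~38]{HG}, which the complexity result does not need, or the mixed-integer question raised in that paper.

\begin{thebibliography}{99}

\bibitem{HG}
R.~Hildebrand and A.~G\"o\ss.
Complexity of integer programming in reverse convex sets via Boundary Hyperplane Cover.
arXiv:2409.05308, 2024. Numbering follows the version dated September 2026.

\bibitem{Lenstra}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
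\emph{Mathematics of Operations Research} 8 (1983), 538--548.

\bibitem{Shevchenko}
V.~N. Shevchenko.
On the number of extreme points in integer programming.
\emph{Kibernetika} (1981), no.~2, 133--134.

\bibitem{HL}
A.~C. Hayes and D.~G. Larman.
The vertices of the knapsack polytope.
\emph{Discrete Applied Mathematics} 6 (1983), 135--138.

\bibitem{CHKM}
W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid.
On integer points in polyhedra.
\emph{Combinatorica} 12 (1992), 27--37.

\bibitem{Hartmann}
M.~Hartmann.
\emph{Cutting Planes and the Complexity of the Integer Hull}.
PhD thesis, Cornell University, 1989.

\bibitem{DHWZ}
A.~Del Pia, R.~Hildebrand, R.~Weismantel, and K.~Zemmer.
Minimizing cubic and homogeneous polynomials over integers in the plane.
\emph{Mathematics of Operations Research} 41 (2016), 511--530.

\bibitem{Oertel}
T.~Oertel.
\emph{Integer Convex Minimization in Low Dimensions}.
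PhD thesis, ETH Z\"urich, 2014.

\bibitem{Basu}
A.~Basu.
Complexity of optimizing over the integers.
\emph{Mathematical Programming} 200 (2023), 739--780.

\bibitem{Levin}
A.~Yu. Levin.
On an algorithm for the minimization of convex functions.
\emph{Soviet Mathematics Doklady} 6 (1965), 286--290.

\bibitem{Newman}
D.~J. Newman.
Location of the maximum on unimodal surfaces.
\emph{Journal of the ACM} 12 (1965), 395--398.

\bibitem{MT}
W.~Maass and G.~Tur\'an.
How fast can a threshold gate learn?
In \emph{Computational Learning Theory and Natural Learning Systems: Constraints and Prospects}, MIT Press, 1994, 381--414.

\bibitem{Hegedus}
T.~Heged\"us.
Geometrical concept learning and convex polytopes.
In \emph{Proceedings of COLT}, 1994, 228--236.

\bibitem{ZS}
N.~Yu. Zolotykh and V.~N. Shevchenko.
Deciphering of threshold functions of $k$-valued logic.
\emph{Diskretnyi Analiz i Issledovanie Operatsii} 2 (1995), no.~3, 18--23.

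\bibitem{Bressan}
M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, A.~Paudice, and M.~Thiessen.
Active learning of classifiers with label and seed queries.
In \emph{Proceedings of NeurIPS}, 2022. arXiv:2209.03996.

\bibitem{Edelsbrunner}
H.~Edelsbrunner.
\emph{Algorithms in Combinatorial Geometry}. Springer, 1987.

\bibitem{Grunbaum}
B.~Gr\"unbaum.
Partitions of mass-distributions and of convex bodies by hyperplanes.
\emph{Pacific Journal of Mathematics} 10 (1960), 1257--1261.

\bibitem{AH}
C.~Ari and R.~Hildebrand.
Curvature batching for integer and mixed-integer quadratic programming.
arXiv:2604.04851, 2026.

\bibitem{DER}
D.~Dadush, F.~Eisenbrand, and T.~Rothvoss.
From approximate to exact integer programming.
arXiv:2211.03859, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:convex}

We again cut at centroids, and we keep them integral by working in one residue class at a time. Residue classes and averages of lattice points are used in a related way by Dadush, Eisenbrand and Rothvoss~\cite{DER}.

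\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $M:=(n+1)!$. For each of the $M^n$ classes $\Lambda=\vr+M\Z^n$ with $\vr\in\{0,\dots,M-1\}^n$, we either find a point of $U_i\cap Q\cap\Z^n$ or show that $U_i\cap Q\cap\Lambda=\emptyset$. Start with $Q':=Q$ and repeat the following step.

\emph{The step.}
Apply Lemma~\ref{lem:hull}, after substituting $\x=\vr+M\z$, to obtain a set $V\subseteq Q'\cap\Lambda$ whose convex hull is $T:=\conv(Q'\cap\Lambda)$. If $V$ is empty, the class is finished. Otherwise let $k:=\dim T$, and find by enumeration a $k$-simplex $S$ of largest volume with vertices $\vv_0,\dots,\vv_k\in V$. Its centroid $\vc$ lies in $Q'$, and it is integral because $k+1$ divides $M$. Query the oracle at $\vc$. If $\vc\in U_i$, return it. Otherwise add the inequality $\va^\top\x<\va^\top\vc$ to $Q'$. This removes $\vc$ and removes no point of $U_i$.

\emph{The number of steps.}
If $k=0$, the next hull is empty, so let $k\ge1$. Exchanging a vertex of $S$ for a point of $V$ multiplies the volume by the absolute value of the corresponding barycentric coordinate. By maximality, all these coordinates lie in $[-1,1]$. Hence
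\[
T\subseteq\vv_0+\sum_{\ell=1}^k[-1,1]\,(\vv_\ell-\vv_0),
\qquad\text{and so}\qquad
\vol_k(T)\le2^kk!\,\vol_k(S).
\]
The next hull $T'\subseteq T$ misses $\vc$. Theorem~\ref{thm:grunbaum}, applied to $T'\cap S$ in the affine hull of $S$, gives
\[
\vol_k(T')\le\vol_k(T)-\frac{\vol_k(S)}{e}\le\Big(1-\frac1{e\,2^kk!}\Big)\vol_k(T).
\]
A $k$-dimensional polytope with vertices in $B_R\cap\Z^n$ has $k$-volume between $1/k!$ and $(2\sqrt n\,R)^k$. So the dimension drops after $O(\log R)$ steps, and each class takes $O(\log R)$ steps in total. All queries lie in $B_R\cap\Z^n$, so the added inequalities have polynomial size.
\end{proof}

\end{document}
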